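# Depth Three Beats Depth Two on the Whole Unit Ball, by Almost the Largest Possible Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of $\exp(O(d))$ ridge functions approximates any 1-Lipschitz function on the $d$-dimensional unit ball to constant accuracy. We show that almost this many can be necessary even when a polynomial-size network with two hidden layers approximates the function at every point of the ball. For each $\delta>0$ we construct 1-Lipschitz functions that depth-3 ReLU networks of polynomial size approximate uniformly to any fixed accuracy. Every depth-2 network of width $\exp(d^{1-\delta})$ has mean squared error above $1/200$ on them, whatever its weights and activations. This answers the depth-separation question of Safran, Eldan and Shamir in its uniform form, with an exponent arbitrarily close to the best possible. The earlier separation at these constant scales controls the deep network only on the support of the hard distribution.

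## 1 Introduction

A second hidden layer can replace exponentially many neurons in the first. The classical examples have steep targets (Eldan and Shamir, 2016; Daniely, 2017). Once they are rescaled to be 1-Lipschitz on the unit ball, the gap appears only at accuracy $1/\mathrm{poly}(d)$. Safran, Eldan and Shamir (2019) asked whether a gap remains when the Lipschitz constant, the radius and the accuracy are all constants. For radial functions they proved that it does not: polynomial width approximates them uniformly on the ball, to any fixed accuracy.

Safran, Reichman and Valiant (2025) gave a positive answer relative to a distribution, assuming that the shallow weights are at most exponential. Their target is Lipschitz because the distribution sits on tiny, well-separated cubes, and their deep network is guaranteed to match it only on those cubes. Between the cubes, the formula being computed jumps by one over distances of order $d^{-1/2}$. The target has a Lipschitz extension to the ball, but no small depth-3 network is known to approximate such an extension.

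This leaves the uniform form of the question. Can a small depth-3 network stay close to a 1-Lipschitz function *everywhere* and still be hard for depth 2? If so, how hard? Such a network must tolerate every small perturbation of every input, including perturbations that destroy a constant fraction of the coordinates, and it has no spare layer in which to correct them.

We show that it can be nearly as hard as an arbitrary Lipschitz function.

**Contributions.**

- **A uniform separation** (Section 3): polynomial size at depth 3 against width $\exp(d^{1-\delta})$ at depth 2. The Lipschitz constant, radius and error threshold are absolute constants, and the exponent $1-\delta$ cannot be replaced by any number above 1.
- **A stable function of nearly full degree** (Section 4): each of its $m$ inputs has influence $O(1/m)$ at every point, yet approximating it takes nearly linear degree.
- **A transfer from degree to width** (Section 5) that places no bound on the shallow weights.
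- **A collapse to two hidden layers** (Section 6): a fixed number of decoding rounds is simulated at depth 3, on all inputs.

## 2 The idea: shares and shuffles

Let $B_d$ be the Euclidean unit ball. A *ridge sum of width $k$* is a function

$$S(x)=\sum_{t=1}^k\psi_t(v_t\cdot x),$$

where $v_t\in\mathbb R^d$ and each $\psi_t$ is Borel and bounded on bounded sets. This includes depth-2 networks with arbitrary weights and a separate activation for each neuron. A depth-3 ReLU network has two hidden layers and an affine output.

A function on lists over a finite alphabet has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ entries. Degree below 1 means constant.

**Shares.** We split each symbol of a list into a constant number of shares, tag them with the symbol's position, and scatter them through a longer list. A few shares reveal almost nothing about the symbol. A bounded function of degree $D$ on the long list then learns only about $D^2/n$ of the $n$ original symbols. Repeating the step raises the degree needed from about $n^{1/2}$ to $n^{3/4}$, $n^{7/8}$, and so on.

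**Stability.** Changing one entry of the long list affects at most two decoded symbols. The decoded value is therefore Lipschitz, with a constant that grows with the number of rounds. An expander removes this growth when we place the lists in the ball.

**Collapse.** Exact decoding alternates between finding shares and checking that there are no extra ones, which seems to require layers for every round. We choose the shares so that any $s$ of them complete at most $s$ symbols. Even without the checks, there are then only $O(n)$ candidate symbols. A typical output depends on a bounded number of candidates, and two second-layer neurons can verify a guess for all of them.

## 3 The price of a single hidden layer

### 3.1 Construction

Fix $\delta\in(0,1)$ and put

$$q=\lceil 12/\delta\rceil,\qquad L=\lceil\log_2(4/\delta)\rceil,\qquad w=2q+6 .$$

Choose an integer $\lambda$ so large that $\Lambda=(4\lambda w)^L$ satisfies

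$$L\Lambda w e^{-\lambda}\le 1/100. \tag{1}$$

Throughout, $d$ is large in terms of $\delta$, and implied constants may depend on $\delta$. Set

$$n=\lfloor d/\log^2 d\rfloor,\qquad n_\ell=(2\lambda w)^\ell n,\qquad m=n_L .$$

**The code.** We identify a word $u\in[U]^w$ with the set $\{(t,u_t):t\in[w]\}$. A random code has the following properties (Appendix A.1).

**Lemma 3.1 (Hiding and sparsity).** *Let $U$ be large in terms of $q$, and let $|\Sigma|\le U^{1/8}$. There are disjoint nonempty sets $C_\alpha\subset[U]^w$, for $\alpha\in\Sigma$, such that:*

*(a) any fewer than $q$ coordinates of a uniform word of $C_\alpha$ have a joint law within $\ell_1$ distance $U^{-1/4}$ of uniform;*

*(b) every $T\subset[w]\times[U]$ with $|T|\le U^{1/2}$ contains at most $|T|$ words of $\bigcup_\alpha C_\alpha$.*

**Lists.** Let $\Sigma_0=\{0,1\}$. For $1\le\ell\le L$ put

$$U_\ell=(m|\Sigma_{\ell-1}|)^8,\qquad \Sigma_\ell=\{0\}\cup\big([n_{\ell-1}]\times[w]\times[U_\ell]\big),$$

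and fix a code from Lemma 3.1 for $U_\ell$ and $\Sigma_{\ell-1}$. All these alphabets have size $n^{O(1)}$. A level-$\ell$ list is an element of $\Sigma_\ell^{n_\ell}$. A nonzero symbol $(j,t,u)$ is a *share with address $j$*.

The decoder $\mathrm{Dec}_\ell$ maps a level-$\ell$ list $z$ to a level-$(\ell-1)$ list. Its $j$th entry is $\alpha$ if the set

$$\{(t,u): (j,t,u)\text{ occurs in }z\}$$

is exactly a word of $C_\alpha$, and is $0$ otherwise. For a level-$L$ list, let $F(z)$ be the fraction of ones in $\mathrm{Dec}_1\circ\cdots\circ\mathrm{Dec}_L(z)$. Each decoder at most doubles the number of differing entries, so

$$|F(z)-F(z')|\le \frac{\Lambda}{m}\,\#\{i:z_i\ne z_i'\}. \tag{2}$$

A *partial list* may also have erased entries, which $F$ reads as $0$. Let $e(z)$ be the fraction of erased entries, and put

$$F^-(z)=\max\{0,\;F(z)-\Lambda e(z)\}.$$

By (2), filling an erased entry increases $F^-$ by an amount between $0$ and $2\Lambda/m$.

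**Placing lists in the ball.** Identify $\Sigma_L$ with a cyclic group $G$. Take a $K$-regular graph on $[m]$, with neighbourhoods $\mathcal N(i)$, whose averaging matrix $W$ has norm at most $1/(10\Lambda)$ on vectors of mean zero. A constant $K$ suffices: for even $K\ge4$ and large $m$, there are $K$-regular graphs whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{K-1}+1$ (Friedman, 2008).

Let $\kappa$ map $G^K$ to unit vectors of $\mathbb R^h$ at pairwise distance at least 1. A greedy packing gives $h=O(\log n)$. Since $2hm\le d$, we can read $x\in B_d$ as $m$ blocks $x_\beta\in\mathbb R^{2h}$ followed by unused coordinates. Write $\xi_\beta=\sqrt{2m}\,x_\beta$. For $i\in\mathcal N(\beta)$ and $\alpha\in G$, define

$$\Gamma_{\beta,i,\alpha}=\{(\kappa(a),\kappa(b)):a,b\in G^{\mathcal N(\beta)},\ a_i+b_i=\alpha\},$$

$$r_{i,\alpha}(x)=\frac1K\sum_{\beta\in\mathcal N(i)}\operatorname{dist}(\xi_\beta,\Gamma_{\beta,i,\alpha}).$$

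The triangle inequality gives $r_{i,\alpha}+r_{i,\alpha'}\ge1$ for $\alpha\ne\alpha'$. For $0\le\rho<1/2$ we can therefore define a partial list $z(x,\rho)$. Its $i$th entry is $\alpha$ if $r_{i,\alpha}(x)\le\rho$, and is erased if there is no such $\alpha$.

**Target.** Define

$$f_d(x)=\frac12\int_0^{1/2}F^-\big(z(x,\rho)\big)\,d\rho\ \in[0,\tfrac14]. \tag{3}$$

For $a,b\in G^m$, let $X(a,b)$ be the unit vector with blocks $(\kappa(a_{\mathcal N(\beta)}),\kappa(b_{\mathcal N(\beta)}))/\sqrt{2m}$. It splits into a part depending on $a$ and a part depending on $b$, and its partial list is $a+b$ for every $\rho$. Thus

$$X(a,b)=X_1(a)+X_2(b),\qquad f_d(X(a,b))=\tfrac14F(a+b). \tag{4}$$

### 3.2 The theorem

**Theorem 3.2 (Uniform depth separation).** *Fix $\delta\in(0,1)$. For all sufficiently large $d$:*

1. *The function $f_d$ is 1-Lipschitz on $B_d$.*
2. *For every $\varepsilon>0$ there is a depth-3 ReLU network $g$, with width and weights at most $d^{C(\delta,\varepsilon)}$, such that $\sup_{B_d}|g-f_d|\le\varepsilon$.*
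3. *There is a distribution $\mu$ on $B_d$, with bounded density, such that every ridge sum $S$ of width $k$ satisfies*

$$\boxed{\ \mathbb E_\mu\big[(S-f_d)^2\big]\le\tfrac1{200}\quad\Longrightarrow\quad k>\exp(d^{1-\delta}).\ }$$

Sections 4 and 5 prove part 3, and Section 6 proves part 2.

*Proof of part 1.* Given $x,x'$, let $t_\beta=\|\xi_\beta-\xi'_\beta\|$. The vector $t$ has root mean square $\sqrt2\|x-x'\|$. Let $\tau$ be its mean and put $s_i=|(Wt)_i-\tau|$. Then

$$\tau\le\sqrt2\|x-x'\|,\qquad \frac1m\sum_i s_i\le\frac{\sqrt2\|x-x'\|}{10\Lambda},\qquad r_{i,\alpha}(x')\le r_{i,\alpha}(x)+\tau+s_i .$$

Let $\rho<1/2-\tau$. A filled entry $i$ of $z(x,\rho)$ has the same value in $z(x',\rho+\tau)$ unless $\rho-s_i<\min_\alpha r_{i,\alpha}(x)\le\rho$. Let $b(\rho)$ count these exceptions, so that $\int b\le\sum_i s_i$. Erasing the exceptions and using the monotonicity of $F^-$ gives

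$$F^-(z(x,\rho))\le F^-(z(x',\rho+\tau))+2\Lambda b(\rho)/m .$$

Integrate this inequality. The remaining values of $\rho$ contribute at most $\tau$, so

$$2f_d(x)-2f_d(x')\le\tau+\frac{2\Lambda}{m}\sum_i s_i\le1.2\sqrt2\,\|x-x'\|\le2\|x-x'\|.$$

Exchanging $x$ and $x'$ finishes the proof. ∎

In words: the expander turns any perturbation into an almost common shift of all the thresholds. A common shift barely changes the integral of a bounded monotone function, however steep that function is.

### 3.3 The exponent cannot exceed one

Both the lower bound and the general upper bound use a classical polynomial kernel (Appendix A.2).

**Lemma 3.3 (Polynomial smoothing).** *For each integer $N\ge1$ there are distributions $\mathcal K_x$ on $B_d$, indexed by $x\in B_d$ and with bounded densities, such that for $Y\sim\mathcal K_x$:*

*(a) $\mathbb E\|Y-x\|^2\le2(d+1)/N$;*

*(b) for bounded Borel $g$, $\mathbb E g(Y)$ is a polynomial in $x$ of degree at most $N$;*

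*(c) if $g(y)=\psi(v\cdot y)$, it is a polynomial in $v\cdot x$ of degree at most $N$.*

**Corollary 3.4 (The general upper bound).** *For $0<\varepsilon\le1$, every 1-Lipschitz function on $B_d$ is uniformly within $\varepsilon$ of a ridge sum of width at most $(17/\varepsilon^2)^d$.*

*Proof.* Take $N=\lceil2(d+1)/\varepsilon^2\rceil$. By (a) and (b), a polynomial of degree at most $N$ is within $\varepsilon$ of the function. These polynomials are spanned by powers of linear forms, and their space has dimension $\binom{N+d}{d}\le(6e/\varepsilon^2)^d$. ∎

## 4 Shuffled shares defeat low degree

Define a random encoder $\mathrm{Enc}_\ell$ as follows. Given a level-$(\ell-1)$ list $y$, choose independent uniform words $u^j\in C_{y_j}$. Then fill the $n_\ell$ entries independently. An entry equals each share $(j,t,u^j_t)$ with probability $\lambda/n_\ell$, and equals $0$ with the remaining probability $1/2$.

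The analysis rests on the fact that bounded polynomials have small mixed derivatives.

**Lemma 4.1 (Mixed derivatives).** *Let $P$ be a polynomial of total degree at most $D$, with $|P|\le1$ on $\{c\ge0:\|c\|_1\le N\}$. For $c\ge0$ with $\|c\|_1\le N/2$ and coordinate vectors $e_1,\dots,e_s$,*

$$|\partial_{e_1}\cdots\partial_{e_s}P(c)|\le\Big(\frac{60D^2}{Ns}\Big)^s .$$

*Proof.* By V. Markov's inequality, a univariate polynomial of degree at most $D$ that is bounded by 1 on $[-1,1]$ has $s$th derivative at most $D^{2s}/(2s-1)!!\le D^{2s}/s!$ there.

For $A\subset[s]$ let $v_A=\sum_{i\in A}e_i$. The polynomial $t\mapsto P(c+tv_A)$ is bounded by 1 on $[0,N/(2s)]$, so $|\partial_{v_A}^sP(c)|\le(4sD^2/N)^s/s!$. The polarisation identity

$$s!\,\partial_{e_1}\cdots\partial_{e_s}=\sum_{A\subset[s]}(-1)^{s-|A|}\partial_{v_A}^s$$

bounds the mixed derivative by $(8sD^2/N)^s/(s!)^2$. Finally, $s!\ge(s/e)^s$ and $8e^2<60$. ∎

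**Lemma 4.2 (One round of hiding).** *Let $p$ have degree at most $D$ on level-$\ell$ lists. Then $y\mapsto\mathbb E\,p(\mathrm{Enc}_\ell(y))$ is uniformly within $O(\|p\|_\infty/n)$ of a function of degree at most $4D^2n^{3/q-1}$.*

*Proof.* Assume $\|p\|_\infty=1$. Write $n'=n_{\ell-1}$ and $N=n_\ell=2\lambda wn'$.

*Step 1: pass to a polynomial.* Let $c\ge0$ be indexed by shares, with $\|c\|_1\le N$. Let $P(c)$ be the mean of $p$ when each entry independently equals share $e$ with probability $c_e/N$, and is otherwise $0$. Then $P$ satisfies the hypotheses of Lemma 4.1.

Identify shares with coordinate vectors and put $\Delta_eP(c)=P(c+\lambda e)-P(c)$. Integrating the derivative bound and using $w\ge8$ gives

$$|\Delta_{e_1}\cdots\Delta_{e_s}P(c)|\le\Big(\frac{4D^2}{n's}\Big)^s\qquad\text{if }c\ge0,\ \|c\|_1+\lambda s\le N/2. \tag{5}$$

*Step 2: expand each address.* We have $\mathbb E\,p(\mathrm{Enc}_\ell(y))=\big(\prod_jT_j\big)P(0)$, where

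$$T_j=\mathbb E_{u\in C_{y_j}}\prod_{t=1}^w\big(I+\Delta_{(j,t,u_t)}\big)=\sum_{A\subset[w]}\mathbb E_{u\in C_{y_j}}\prod_{t\in A}\Delta_{(j,t,u_t)} .$$

Define $T_j^0$ in the same way, with $u$ uniform on $[U_\ell]^w$. Both operators are averages of shifts, and $T_j^0$ does not depend on $y$. Write

$$T_j-T_j^0=Q_j+E_j,$$

where $Q_j$ collects the terms with $|A|\ge q$ and $E_j$ collects the rest. Every shift associated with address $j$ adds a nonnegative vector of mass at most $\lambda w$. All evaluations below therefore take place in $\|c\|_1\le N/2$.

*Step 3: remove the low-order terms.* We have $U_\ell^{-1/4}\le m^{-2}$. By Lemma 3.1(a), $E_j$ is a signed combination of shifts of total absolute weight at most $3^w/m^2$. Replacing every $T_j$ by $T_j-E_j$ changes the value by at most

$$(1+3^w/m^2)^{n'}-1=O(1/n).$$

The new value is $\sum_{J\subset[n']}p_J(y)$, where

$$p_J(y)=\Big(\prod_{j\in J}Q_j\prod_{j\notin J}T_j^0\Big)P(0)$$

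depends only on the entries of $y$ in $J$.

*Step 4: remove the large sets.* Each $p_J(y)$ is a combination of differences of the form (5), with $q|J|\le s\le w|J|$ and total absolute weight at most $2^{(w+1)|J|}$.

Suppose $|J|>4D^2(n')^{3/q-1}$. Then each difference is at most $(n')^{-3s/q}\le(n')^{-3|J|}$. There are at most $(n')^k$ sets of size $k$, so all such $J$ together contribute at most

$$\sum_{k\ge1}\big(2^{w+1}/n'^2\big)^k=O(n^{-2}).$$

The remaining terms have the stated degree, because $n'\ge n$ and $q\ge3$. ∎

**Proposition 4.3 (Nearly full degree).** *No function of degree at most $n^{1-\delta/2}$ is uniformly within $0.48$ of $F$.*

*Proof.* For $b\in\{0,1\}$ let $Z_b=\mathrm{Enc}_L\circ\cdots\circ\mathrm{Enc}_1(b,\dots,b)$. In each round a given share is missing with probability at most $e^{-\lambda}$. Thus $\mathrm{Dec}_\ell\circ\mathrm{Enc}_\ell$ changes at most $n_{\ell-1}we^{-\lambda}$ entries in expectation. Each changed entry affects at most $2^{\ell-1}$ final bits. Summing over rounds and using (1),

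$$\mathbb E|F(Z_b)-b|\le L\Lambda we^{-\lambda}\le0.01 .$$

A function $p$ within $0.48$ of $F$ therefore has $\|p\|_\infty\le2$ and $\mathbb Ep(Z_1)-\mathbb Ep(Z_0)\ge0.02$.

Suppose $p$ has degree at most $D=n^{1-\delta/2}$, and put $\theta=4n^{3/q-1}$. Apply Lemma 4.2 at levels $L,L-1,\dots,1$. This gives $\mathbb Ep(Z_b)=p_0(b,\dots,b)+O(1/n)$, where $p_0$ has degree at most $\theta^{-1}(\theta D)^{2^L}$. This bound is below 1 for large $n$, since

$$(1-3/q)(1-2^{-L})\ge(1-\delta/4)^2>1-\delta/2 .$$

So $p_0$ is constant, a contradiction. ∎

## 5 Shallow networks have low rank

*Proof of Theorem 3.2, part 3.* Put $D=n^{1-\delta/2}$ and $\eta=1/(100\Lambda)$. For $p:G^m\to\mathbb R$, let $\|p\|_A=\sum_\chi|\hat p(\chi)|$, the sum running over the characters of $G^m$.

*Step 1: choose the hard lists.* Let $\mathcal T$ be the operator that resamples each entry uniformly and independently with probability $\eta$. By (2), $\|\mathcal TF-F\|_\infty\le0.01$. A character involving $s$ entries is multiplied by $(1-\eta)^s$ under $\mathcal T$.

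Suppose $\|p\|_A\le e^{\eta D}/100$. Then $\mathcal Tp$ is within $0.01$ of its part of degree at most $D$. If also $\|p-F\|_\infty\le0.45$, that part would be within $0.47$ of $F$, contrary to Proposition 4.3.

These functions $p$ form a compact convex set, and $\mathbb E_\nu|p-F|$ is convex in $p$ and linear in $\nu$. The minimax theorem gives a distribution $\nu$ on $G^m$ such that

$$\|p\|_A\le e^{\eta D}/100\quad\Longrightarrow\quad\mathbb E_\nu|p-F|\ge0.45 . \tag{6}$$

*Step 2: define the distribution.* Let $\nu_0$ be uniform on pairs $(a,b)\in G^m\times G^m$. Let $\nu_1$ be the law of $(a,z-a)$, with $a$ uniform and $z\sim\nu$ independent. Let $\mu_i$ be the law of $Y\sim\mathcal K_{X(a,b)}$ when $(a,b)\sim\nu_i$, using Lemma 3.3 with $N=d^2$. Put $\mu=(\mu_0+\mu_1)/2$.

*Step 3: smooth the network.* Suppose $S$ has width $k$ and $\mathbb E_\mu(S-f_d)^2\le1/200$. Then $\|S-f_d\|_{L^2(\mu_i)}\le0.1$ for $i=0,1$. Define

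$$\Theta(a,b)=4\,\mathbb E_{Y\sim\mathcal K_{X(a,b)}}S(Y).$$

Jensen's inequality, (4), Lemma 3.3(a) and part 1 give

$$\|\Theta(a,b)-F(a+b)\|_{L^2(\nu_i)}\le0.4+4\sqrt{2(d+1)}/d<0.45 . \tag{7}$$

By Lemma 3.3(c), each neuron contributes to $\Theta$ a polynomial of degree at most $d^2$ in $v\cdot X_1(a)+v\cdot X_2(b)$. Expanding in powers of the first summand shows that the matrix $\Theta$ has rank $r\le k(d^2+1)$.

*Step 4: average over the symmetry.* Let $p(z)=\mathbb E_a\Theta(a,z-a)$. By (7) with $i=1$, $\mathbb E_\nu|p-F|<0.45$. So (6) gives $\|p\|_A>e^{\eta D}/100$.

Write the singular value decomposition as $\Theta(a,b)=\sum_{t\le r}\sigma_t\phi_t(a)\phi'_t(b)$, with both families orthonormal for the uniform measure. Then $\hat p(\chi)=\sum_t\sigma_t\hat\phi_t(\chi)\hat\phi'_t(\chi)$. Cauchy–Schwarz, Parseval and (7) with $i=0$ give

$$\|p\|_A\le\sum_t\sigma_t\le\sqrt r\,\|\Theta\|_{L^2(\nu_0)}\le2\sqrt r .$$

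Consequently

$$k\ge\frac{\exp(2\eta n^{1-\delta/2})}{40000\,(d^2+1)}>\exp(d^{1-\delta})$$

for large $d$. ∎

## 6 Two hidden layers follow the target everywhere

In this section, implied constants may depend on both $\delta$ and $\varepsilon$. The first hidden layer comes from a random-feature approximation (Appendix A.3).

**Lemma 6.1 (The first layer).** *Let $s=O(1)$, $0\le a_t\le a$ and $y_t\in\mathbb R^{2h}$. For $0<\gamma<1/2$, the function*

$$x\mapsto\exp\Big(-\sum_{t=1}^s a_t\|\xi_{\beta_t}-y_t\|\Big)$$

*is uniformly within $\gamma$ on $B_d$ of a depth-2 ReLU network whose width and weights are polynomial in $d$, $1+a$ and $1/\gamma$.*

*Proof of Theorem 3.2, part 2.*

*Step 1: there are few candidates.* For a partial list $z$, define sets $V_\ell\subset[n_\ell]\times\Sigma_\ell$ of *candidates*, starting from $V_L=\{(i,\alpha):z_i=\alpha\}$. The *sources* of an address $j\in[n_{\ell-1}]$ are the candidates $(i,\alpha)\in V_\ell$ for which $\alpha$ is a share with address $j$. Put $(j,\alpha')$ in $V_{\ell-1}$ if the shares of these sources include a word of $C_{\alpha'}$.

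Every $V_\ell$ grows as erased entries are filled. If $|V_\ell|\le m$, Lemma 3.1(b) shows that each address produces at most as many candidates as it has sources. By induction,

$$|V_0|\le|V_1|\le\cdots\le|V_L|\le m .$$

Fix a constant $H$, and call an address *heavy* if it has more than $H$ sources. There are at most $m/H$ heavy addresses at each level. Modify each round of decoding to output $0$ at heavy addresses, and let $F_H(z)$ be the resulting fraction of ones.

If the modified and original lists differ in $k$ entries at level $\ell$, they differ in at most $2k+m/H$ entries at level $\ell-1$. Hence

$$|F_H-F|\le\frac{2^Lm}{Hn}=\frac{\Lambda}{H}.$$

Downward induction on $\ell$ also shows that every nonzero entry of a modified list is a candidate.

*Step 2: a bounded number of queries suffices.* A *query* names an address at some level. Its answer is the set of sources, or "heavy". We also allow a query that asks whether an input entry is erased.

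An entry of a modified list can be computed recursively. Query its address, and return $0$ if it is heavy. Otherwise, for each source $(i,\alpha)$, compute entry $i$ of the next list and keep the source if that entry is $\alpha$. Sources in $V_L$ are always kept. By Step 1, the kept sources are exactly the entries of that list with this address, so we can apply the decoding rule. This takes at most $(H+1)^L$ queries.

A *seed* consists of $M$ uniformly sampled final positions and $M$ uniformly sampled input positions. It determines empirical estimates $\hat F$ of $F_H(z)$ and $\hat e$ of $e(z)$, and hence the output $\max\{0,\hat F-\Lambda\hat e\}\in[0,1]$. For every partial list, the average output over seeds is within $\Lambda/H+\Lambda/\sqrt M$ of $F^-(z)$. Choose the constants $H$ and $M$ so that this is at most $\varepsilon$.

There are $n^{O(1)}$ seeds. Each makes $O(1)$ queries, and each query has $n^{O(1)}$ possible answers. Thus each seed has $n^{O(1)}$ possible sequences of answers, which we call *transcripts*.

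*Step 3: two monotone formulas recognise a transcript.* Call a formula *short* if it is an OR of ANDs, each of $O(1)$ events $z_i=\alpha$. After duplicates are removed it has $n^{O(1)}$ terms. Short formulas are closed under ORs and under ANDs of boundedly many formulas.

Membership in $V_\ell$ is short, with at most $w^{L-\ell}$ events per term. The possible answers can then be expressed as follows.

- "Heavy" is an OR of ANDs of $H+1$ memberships.
- A specified source set is an AND of at most $H$ memberships, together with the failure of the OR of all other possible sources.
- An erasure answer is a short formula or its negation.

So a transcript $\pi$ occurs exactly when $\Phi_\pi$ holds and $\Psi_\pi$ fails, for two short formulas $\Phi_\pi$ and $\Psi_\pi$.

*Step 4: the transcript rarely changes.* Fix $x$ and a seed, and run the procedure on $z(x,\rho)$ as $\rho$ increases. Source sets only grow. Each query therefore changes its answer at most $H+1$ times, and reveals at most $H$ distinct sources over the whole range of $\rho$.

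It follows that at most $2M(H+1)^L$ different queries are ever made. So $[0,1/2)$ splits into at most $I=O(1)$ intervals on which the transcript is constant. The bound $I$ does not depend on $x$ or the seed.

*Step 5: soft indicators.* Fix a constant $R\ge3I/\varepsilon$, with $R\ge3$, and put $\rho_s=s/(2R)$. The function $r_{i,\alpha}$ is the minimum of $n^{O(1)}$ functions

$$r_{\mathbf y}(x)=\frac1K\sum_{\beta\in\mathcal N(i)}\|\xi_\beta-y_\beta\|,\qquad y_\beta\in\Gamma_{\beta,i,\alpha}.$$

Let $\gamma>0$ be small. For $1\le s\le R-1$ define the polynomial

$$\varphi_s(t)=\Pr\Big[\mathrm{Bin}(N,t)\ge\tfrac N2\big(e^{-\rho_{s-1}}+e^{-\rho_s}\big)\Big].$$

By Hoeffding's inequality, some $N=O(\log(1/\gamma))$ makes $\varphi_s(e^{-r})$ at least $1-\gamma$ for $0\le r\le\rho_{s-1}$, and at most $\gamma$ for $r>\rho_s$. The absolute values of the coefficients of $\varphi_s$ sum to at most $3^N$.

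Let $\tilde\varphi_s(r)$ equal $1$ for $r\le\rho_{s-1}$, equal $0$ for $r>\rho_s$, and equal $\varphi_s(e^{-r})$ in between. In a short formula $\Phi$, replace each event $z_i=\alpha$ by $\sum_{\mathbf y}\tilde\varphi_s(r_{\mathbf y}(x))$, each AND by a product, and the OR by a sum. The resulting function $\Phi^s\ge0$ satisfies

$$\Phi^s(x)\ge1\ \text{ if $\Phi$ holds on }z(x,\rho_{s-1}),\qquad \Phi^s(x)=0\ \text{ if $\Phi$ fails on }z(x,\rho_s). \tag{8}$$

*Step 6: the second layer.* Two ReLUs compute

$$\operatorname{gate}(a,b)=(1-b)_+-(1-a-b)_+ .$$

For $a,b\ge0$ this lies in $[0,1]$. It is $0$ if $a=0$ or $b\ge1$, and it is $1$ if $a\ge1$ and $b=0$.

By (8), $\operatorname{gate}(\Phi_\pi^s,\Psi_\pi^{s+1})$ vanishes unless $\pi$ is the transcript at $\rho_s$. It equals 1 if $\pi$ is the transcript throughout $[\rho_{s-1},\rho_{s+1}]$. Let $o(\pi)\in[0,1]$ be the output on transcript $\pi$, and set

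$$g_0(x)=\frac1{4R}\,\mathbb E_{\rm seed}\sum_{s=1}^{R-2}\sum_\pi o(\pi)\operatorname{gate}\big(\Phi_\pi^s(x),\Psi_\pi^{s+1}(x)\big).$$

For each seed, the sum over $\pi$ lies in $[0,1]$. It equals the output throughout the cell $[\rho_s,\rho_{s+1})$ unless $[\rho_{s-1},\rho_{s+1}]$ contains a point where the transcript changes. Each of the at most $I-1$ such points affects at most three cells, and the two end cells are omitted. Comparing with (3) and using Step 2,

$$\|g_0-f_d\|_\infty\le\frac{\varepsilon}{4}+\frac{3I}{4R}\le\frac\varepsilon2 .$$

*Step 7: the first layer.* The function $g_0$ has $n^{O(1)}$ gates. Each gate input is a sum of $n^{O(1)}$ products of $O(1)$ factors $\tilde\varphi_s(r_{\mathbf y})$. None of these counts depends on $\gamma$.

Replacing each factor by $\varphi_s(e^{-r_{\mathbf y}})$ changes a product by $O(\gamma)$. The new product is a linear combination of $(N+1)^{O(1)}$ functions from Lemma 6.1, with $a\le N$ and total absolute coefficient $3^{O(N)}=\gamma^{-O(1)}$. Applying that lemma with accuracy a sufficiently large power of $\gamma$, we approximate the product within $\gamma$ by a depth-2 network of width and weights $\mathrm{poly}(d/\gamma)$.

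The gate is 2-Lipschitz in each argument on all of $\mathbb R^2$. These substitutions therefore change $g_0$ by at most $n^{O(1)}\gamma$. This is at most $\varepsilon/2$ for $\gamma=d^{-C'}$ with $C'$ a large constant. The result is the required depth-3 network. ∎

## 7 Scope, related work and limits

**Where it applies.** The deep network works for every input distribution on the ball at once. It also satisfies $|g(x)-g(x')|\le\|x-x'\|+2\varepsilon$ for all $x,x'$. Depth therefore keeps almost its largest possible advantage when models must be stable under adversarial perturbations at every input.

**Related work.** *Depth separation.* Eldan and Shamir (2016) allow arbitrary weights under a heavy-tailed distribution, and Daniely (2017) uses compact support with bounded weights. The closest result is that of Safran, Reichman and Valiant (2025). They obtain width $\exp(\Omega(d))$ at constant scales, with bounded shallow weights and a deep approximation on the support only. Our exponent is slightly smaller, and both restrictions are gone. Safran (2026) allows arbitrary weights at exponential radius. Zhu and Ren (2027) allow them under product distributions at radius $\Theta(\sqrt d)$, which they show is optimal for such distributions; see also Hsu et al. (2021).

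*Approximate degree.* The recursion through the exponents $1/2,3/4,7/8,\dots$ follows the hardness-amplification programme of Bun and Thaler (2017). Sherstov (2022) reached degree $n^{1-\delta}$ for constant-width DNF formulas, encoding inputs by balanced colourings of small sets, and our shares play a similar role. Bun, Kothari and Thaler (2018) proved a nearly square-root bound for image-size testing, a stable problem on lists. The link between secret sharing and approximate degree is due to Bogdanov et al. (2016). What we add is a function that combines nearly linear degree, stability at every input and a depth-3 approximation.

*Other tools.* Storing symbols along an expander comes from Alon et al. (1992), and Lemma 3.1(b) is a list-recovery property of random codes. Polynomial kernels on spheres are classical (Newman and Shapiro, 1964), and Maiorov (1999) studied ridge functions through their polynomial projections. The comparison of rank with a Fourier norm is standard in communication complexity (Lee and Shraibman, 2009). Amsel, Yehudai and Bruna (2024) and Chlon and Chlon (2026) likewise combine a rank bound with the symmetry of a target to limit attention heads. Lemma 6.1 uses the sampling argument of Rahimi and Recht (2007).

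**Limitations.** We do not reach width $\exp(\Omega(d))$ in the uniform setting. The degree of the polynomial size bound depends on $\varepsilon$, as it does in the positive result of Safran, Eldan and Shamir, so we do not obtain size $\mathrm{poly}(d,1/\varepsilon)$. The target is exactly 1-Lipschitz, but the network is Lipschitz only up to an additive $2\varepsilon$. The code and the hard distribution come from existence arguments, and the dimension at which the bounds take effect is very large.

## Impact Statement

This is a theoretical result about what neural networks can represent. It makes no claim about training or about deployed systems.

## A Deferred proofs

### A.1 The code

*Proof of Lemma 3.1.* For each $\alpha$, draw $U^q$ independent uniform words. There are at most $U^{q+1}$ words in total. Two of them coincide with probability at most $U^{2q+2-w}=U^{-4}$.

Fix $\alpha$ and a set of at most $q-1$ coordinates. By Cauchy–Schwarz, the expected $\ell_1$ distance of their empirical law from uniform is at most $\sqrt{U^{q-1}/U^q}=U^{-1/2}$. By Markov's inequality and a union bound, (a) fails with probability at most $2^w|\Sigma|U^{-1/4}\le2^wU^{-1/8}$.

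Fix $T$ of size $s$, with $1\le s\le U^{1/2}$. A random word lies in $T$ with probability at most $(s/U)^w\le U^{-w/2}$. Hence $T$ contains $s$ or more of the sampled words with probability at most $(U^{q+1-w/2})^s=U^{-2s}$. There are at most $(wU)^s$ such sets, so (b) fails with probability at most $\sum_{s\ge1}(w/U)^s$.

All three failure probabilities tend to zero as $U$ grows. ∎

### A.2 Polynomial smoothing

*Proof of Lemma 3.3.* Lift $x$ to $\hat x=(x,\sqrt{1-\|x\|^2},0)\in\mathbb S^{d+1}$. Draw $\hat Y$ from this sphere with density proportional to $(1+\hat Y\cdot\hat x)^N$, and let $Y$ be its first $d$ coordinates. The normalising constant does not depend on $x$. The uniform measure on $\mathbb S^{d+1}$ projects to the uniform measure on $B_d$, so $Y$ has a bounded density.

For (a), the variable $\|\hat Y-\hat x\|^2/4$ has the law $\mathrm{Beta}\big(\frac{d+1}2,\frac{d+1}2+N\big)$. Hence

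$$\mathbb E\|Y-x\|^2\le\frac{2(d+1)}{d+1+N}.$$

For (b), expanding the density shows that $\mathbb Eg(Y)$ is a polynomial of degree at most $N$ in $\hat x$. By reflection it is even in coordinate $d+1$, whose square is $1-\|x\|^2$.

For (c), assume $\|v\|=1$, and put $\hat v=(v,0,0)$ and $s=v\cdot x$. A uniform point of the sphere has the form $t\hat v+\sqrt{1-t^2}\,\zeta$, where $\zeta$ is a uniform unit vector of $\hat v^\perp$ independent of $t$. Its inner product with $\hat x$ is

$$ts+\sqrt{1-t^2}\sqrt{1-s^2}\;\zeta_1,$$

where $\zeta_1$ has a symmetric law that does not depend on $x$. The function $g$ depends only on $t$. When we expand the density and integrate, the odd powers of $\zeta_1$ vanish. Every remaining term is a polynomial in $s$ of degree at most $N$. ∎

### A.3 The first layer

*Proof of Lemma 6.1.* A standard Cauchy vector $\omega\in\mathbb R^{2h}$ is a standard Gaussian vector divided by the modulus of an independent standard Gaussian scalar. It satisfies $\mathbb Ee^{i\omega\cdot v}=e^{-\|v\|}$ and $\Pr[\|\omega\|>t]\le\sqrt{2h}/t$. For independent copies $\omega_1,\dots,\omega_s$, the function in the lemma equals

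$$\mathbb E\cos\Big(\sum_{t=1}^s a_t\,\omega_t\cdot(\xi_{\beta_t}-y_t)\Big).$$

Replace the integrand by zero when some $\|\omega_t\|$ exceeds $3s\sqrt{2h}/\gamma$. This changes the expectation by at most $\gamma/3$. What remains is an average of ridge functions of $x$, each bounded by 1 and with Lipschitz constant at most some $L'\ge1$ that is polynomial in $d$, $1+a$ and $1/\gamma$.

Take a $\gamma/(12L')$-net of $B_d$ with at most $(36L'/\gamma)^d$ points. By Hoeffding's inequality and a union bound, some average of $O(d\gamma^{-2}\log(L'/\gamma))$ samples is within $\gamma/6$ of the expectation on the net. It is then within $\gamma/3$ on the whole ball.

Finally, piecewise linear interpolation approximates each sampled ridge function within $\gamma/3$, using $O(L'/\gamma)$ ReLUs with weights $O(L')$. ∎
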